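# Almost Sure Reachability Is Undecidable for Stable Linear Stochastic Systems with Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bahari Kordabad, Majumdar and Soudjani characterize almost sure reachability for linear stochastic differential equations (SDEs) with full-rank additive noise by the spectrum of the system matrix. We show that no algorithmic characterization survives when the noise coefficient is affine in the state and may be rank deficient. We consider mean-square stable linear SDEs with rational coefficients. Such a system has a quadratic drift certificate, and it reaches an open ball almost surely exactly when the radius exceeds a critical value. We prove that the critical radii at the origin are exactly the nonnegative upper semicomputable reals, and that one Brownian motion and a bounded dimension suffice. Reachability is therefore undecidable even for one fixed system, and the critical radius cannot be approximated within any constant factor. If the ball may have any rational center, the same radii occur under Hörmander's condition, hence with smooth transition densities. Finally, we give convex sum-of-squares (SOS) conditions that are complete for balls and stable linear SDEs, and show that their degree has no computable bound.

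## 1. Introduction

A target set is *almost surely reachable* if a stochastic system enters it with probability one from every initial state. Bahari Kordabad, Majumdar and Soudjani [1] certify this property for SDEs by two functions. A *drift* prevents escape to infinity, and a *variant* forces progress toward the target. For $\mathrm dx=Ax\,\mathrm dt+B\,\mathrm dW$ with $B$ of full row rank, they obtain a spectral test. Its simplest case says that, when $A$ is Hurwitz, every bounded open neighborhood of the origin is reached and both certificates can be taken quadratic [1, Thm. 3(i)]. For polynomial SDEs they propose an incomplete SOS search.

The first class beyond the spectral test keeps the term $Ax$ and lets the noise coefficient be affine in $x$. Its moments satisfy closed linear equations, and its mean-square stability is a linear matrix inequality. One might therefore expect reachability to be decidable as well. We show that it is not, even when a quadratic drift is supplied and the target is a ball around the origin.

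**Related works.** The drift–variant rule originates in discrete time [2], where the linear additive case and the incompleteness of polynomial templates are treated in [3]. Complete rules for temporal specifications of SDEs appear in [4]. These completeness theorems assert that certificates exist, which leaves open whether they can be found or checked. Completeness of SOS conditions for reach-avoid problems on compact sets, under a strict margin, is proved in [5].

Undecidability is known for stability of polynomial vector fields [6], and diffusions with specially shaped nonlinear forces can simulate counter machines [7]. In the other direction, suitable nondegenerate noise makes invariant measures computable [8]. For linear dynamics, the closest result is that of Ouaknine, Pouly, Sousa-Pinto and Worrell [9], who use Hilbert's tenth problem to show that hitting a point or a hyperplane with a product of matrix exponentials is undecidable. See [10] for additive controls. We treat open targets, stable dynamics and one scalar noise, and we also rule out approximation. In discrete time, inapproximability is known for probabilistic automata [11]. There the transition matrices are chosen freely, whereas an SDE must follow every path of its noise.

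Several ideas below are borrowed. The link between invariant measures and control systems is classical [12], as are chattering approximations and the lifting of polynomial cascades to bilinear systems [13]. Hatami and Norine [14] encode integers as the corners of a convex set, and [15] applies this to power sums. Our source of integers is the discrete spectrum of a differential operator. It is suggested by the known inequality $(N-1)(N-2)\ge0$ for the number operator [16].

**Contributions.** All results concern mean-square stable linear SDEs with rational coefficients.

i) The critical radii at the origin are exactly the nonnegative upper semicomputable reals. Each occurs with one Brownian motion in bounded dimension (Theorem 1 and Corollary 1).

ii) The same numbers occur under Hörmander's condition, again with one Brownian motion, if the center may be any rational point (Theorem 2).

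iii) Convex SOS conditions are complete for balls (Theorem 3). Neither their degree nor the median hitting time has a computable bound, and it is undecidable whether a given quadratic function is a variant (Corollary 2).

**Outline.** Section 2 gives a planar example, and Section 3 collects the background. Section 4 builds a polynomial filter that tests Diophantine equations. Section 5 turns it into linear SDEs. Section 6 treats certificates, and Section 7 concludes.

**Notation.** We write $\mathbb N=\{0,1,\dots\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbb B(c,\rho)$ for the open ball. The generator, the transition semigroup and the hitting time of $G$ are $\mathcal A$, $P_t$ and $\sigma_G$. The symbol $\circ\,\mathrm dW$ denotes Stratonovich integration. A real $r$ is *upper semicomputable* if some program, called a program for $r$, enumerates the rationals larger than $r$.

## 2. Example: Multiplicative Noise Breaks the Spectral Test

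Consider
$$
\mathrm dx_1=-\tfrac12x_1\,\mathrm dt+\mathrm dW,\qquad \mathrm dx_2=-x_2\,\mathrm dt+2x_1\,\mathrm dW .
$$
The system matrix is Hurwitz, and $V=8x_1^2+x_2^2$ satisfies $\mathcal AV=8-4x_1^2-2x_2^2$. However, Itô's formula shows that $x_2-x_1^2+1$ decays deterministically as $\mathrm e^{-t}$. The parabola $x_2=x_1^2-1$ is thus invariant and attracting, and its distance from the origin is $\sqrt3/2$. Since $x_1$ is recurrent, $\mathbb B(0,\rho)$ is almost surely reachable exactly when $\rho>\sqrt3/2$.

A linear SDE can therefore carry nonlinear functions of its noise, and inequalities between these functions determine what it reaches. We will arrange for such an inequality to have a noncomputable best constant.

## 3. Preliminaries and Background

We study the linear SDE
$$
\mathrm dx=Ax\,\mathrm dt+\sum_{i=1}^m(B_ix+b_i)\,\mathrm dW_i,\qquad x\in\mathbb R^n. \tag{1}
$$
It is *rational* if all its coefficients are, and *stable* if the following holds.

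**Assumption 1 (Mean-Square Stability).** There is $P\succ0$ with $A^\top P+PA+\sum_iB_i^\top PB_i\prec0$.

Then $A$ is Hurwitz. For $V(x)=x^\top Px$, the set $C=\{\mathcal AV\ge0\}$ is compact, so $V$ satisfies the drift condition **V1** of [1]. The variant condition **V2** of [1] on a function $U$ requires, for each $\beta>0$, that $U$ be bounded above on $\{V\le\beta\}$ and that there be $h,\delta,\epsilon>0$ with
$$
\mathbb P_x\big(U(x(h))-U(x)\le-\delta\big)\ge\epsilon\quad\text{whenever }V(x)\le\beta,\ U(x)>0 .
$$

Write (1) as $\mathrm dx=f_0(x)\,\mathrm dt+\sum_i f_i(x)\circ\mathrm dW_i$. Let $\mathcal R(x)$ be the closure of the set of states reachable from $x$ by
$$
\dot x=f_0(x)+\textstyle\sum_iu_i(t)f_i(x)
$$
with piecewise smooth controls. The support theorem [17] states that, on each finite time interval, the support of the law of the solution is the uniform closure of these controlled paths.

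*Hörmander's condition* requires that the smallest Lie algebra containing $f_1,\dots,f_m$ and closed under brackets with $f_0$ span $\mathbb R^n$ at every point. It implies that the transition probabilities have smooth densities [18].

**Lemma 1.** *A stable system has a unique invariant probability measure $\pi$, and $P_t\varphi\to\pi(\varphi)$ locally uniformly for Lipschitz $\varphi$. The support $S$ of $\pi$ has the following properties.*

*(a) A solution started in $S$ stays in $S$ almost surely.*

*(b) An open set is almost surely reachable if and only if it meets $S$.*

*(c) $S\subseteq\mathcal R(x)$ for every $x$, with equality if $x\in S$.*

*Proof.* Let $\Delta(t)$ be the difference of two solutions driven by the same noise. For some $\alpha>0$, the process $\mathrm e^{\alpha t}\Delta^\top P\Delta$ is a nonnegative supermartingale. Hence $\Delta\to0$ almost surely, and the semigroup strictly contracts the quadratic Wasserstein distance defined by $P$. This gives existence, convergence and uniqueness. Uniqueness implies ergodicity.

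(a) The map $x\mapsto\mathbb P_x(x(t)\notin S)$ is lower semicontinuous and has $\pi$-integral zero, so it vanishes on $S$. Apply this to rational $t$ and use path continuity.

(b) Necessity follows from (a). If $G$ meets $S$, it contains a closed ball of positive $\pi$-measure. The stationary solution visits this ball at arbitrarily large times, and every other solution approaches the stationary one.

(c) By the support theorem, the law of $x(t)$ is carried by $\mathcal R(x)$, and so is its limit $\pi$. For $x\in S$, the reverse inclusion follows from (a) and the support theorem. ∎

**Definition 1 (Critical Radius).** For $c\in\mathbb R^n$, put $r_*(c)=\operatorname{dist}(c,S)$.

**Proposition 1.** *Let (1) be stable and $\rho>0$.*

*(i) The ball $\mathbb B(c,\rho)$ is almost surely reachable if and only if $\rho>r_*(c)$.*

*(ii) The function $U=\|x-c\|^2-\rho^2$ satisfies **V2** if $\rho>r_*(c)$ and violates it if $\rho<r_*(c)$.*

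*(iii) If all $B_i=0$, then $r_*(0)=0$. If the vectors $B_ix+b_i$ span $\mathbb R^n$ for every $x$, then $r_*\equiv0$.*

*Proof.* Part (i) is Lemma 1(b).

For (ii), let $\rho>r_*(c)$. Take a Lipschitz function $0\le\varphi\le1$ with $\pi(\varphi)>0$, supported in $\{U\le-\delta\}$ for some $\delta>0$. For large $h$, we have $P_h\varphi\ge\pi(\varphi)/2$ on $\{V\le\beta\}$, which gives **V2**. If $\rho<r_*(c)$, start at a point of $S$ nearest to $c$. There $U$ is positive and cannot decrease.

In the first case of (iii), $\pi$ is a centered Gaussian measure. In the second, the control system can follow any smooth path. ∎

We will verify stability by the following criterion.

**Lemma 2.** *Let $m=1$. If, in some basis, $A$ and $B_1$ are lower triangular with $2A_{jj}+(B_1)_{jj}^2<0$ for all $j$, then (1) is stable.*

*Proof.* Multiply the $j$th coordinate by $\eta^j$. The off-diagonal entries tend to zero with $\eta$, so $P=I$ works in the new coordinates for small $\eta$. ∎

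Finally, we use the Davis–Putnam–Robinson–Matiyasevich theorem in its universal form [19]. There is a fixed $D\in\mathbb Z[\iota,a_1,\dots,a_J]$ such that, from a program enumerating a set $\mathcal E\subseteq\mathbb Z^2$, one can compute $\iota\in\mathbb N$ with
$$
(a_1,a_2)\in\mathcal E\iff\exists\,a_3,\dots,a_J\in\mathbb Z:\ D(\iota,a)=0. \tag{2}
$$

## 4. A Polynomial Filter for Diophantine Equations

Let $\theta\in[0,1]$ be upper semicomputable, and put
$$
Z=\{\zeta\in\mathbb R^2:\zeta_2\ge\theta\zeta_1\},\qquad Z_+=Z\cap\{\zeta_1\ge0\}.
$$
We construct a filter whose output never leaves $Z$ and can approach every point of $Z_+$. The first step describes these sets by the values of a polynomial map.

**Lemma 3.** *There are fixed integers $\nu,d\ge1$ and a fixed odd integer $\kappa>d$ with the following property. Put $\lambda_k=k(k+\kappa)$. From a program for $\theta$ one can compute a polynomial map $H:\mathbb R^\nu\to\mathbb R^2$, with rational coefficients and degree at most $d$ in each variable, such that the points*
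$$
H_{\mathbf k}:=H(\lambda_{k_1},\dots,\lambda_{k_\nu}),\qquad\mathbf k\in\mathbb N^\nu,
$$
*lie in $Z$, and the closure of their nonnegative multiples contains $Z_+$.*

*Proof.* Apply (2) to $\mathcal E=\{(a_1,a_2):a_1\ge1,\ a_2>\theta a_1\}$, and set
$$
\widetilde H(a)=\big(a_1,\ a_2+(a_1^2+a_2^2)D(\iota,a)^2\big).
$$
At the integer zeros of $D(\iota,\cdot)$, the values of $\widetilde H$ are exactly the points of $\mathcal E$. Their rays are dense in $Z_+$. At any other integer point, the second component is at least $a_2+a_2^2+a_1^2\ge|a_1|\ge\theta a_1$.

To obtain $H$, replace each $a_j$ by $(t_1-t_2-t_3+t_4)/2$, using four new variables for each $j$. Then $\nu=4J$, and the degree bound $d$ is independent of $\iota$. Fix an odd $\kappa>d$. Every $\lambda_k$ is even, so substituting such numbers gives only integers. It gives all integers, because
$$
\tfrac12(\lambda_{k+1}-\lambda_k-\lambda_{k'+1}+\lambda_{k'})=k-k'.\qquad∎
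$$

The numbers $\lambda_k$ are the eigenvalues of a Jacobi operator. For functions on $(-\infty,0]$, put $\langle\phi,\psi\rangle=\int_{-\infty}^0\mathrm e^{\kappa s}\phi\psi\,\mathrm ds$ and
$$
L\phi=-\mathrm e^{-\kappa s}\big((\mathrm e^{(\kappa-1)s}-\mathrm e^{\kappa s})\phi'\big)'
=\phi''+\kappa\phi'-\mathrm e^{-s}\big(\phi''+(\kappa-1)\phi'\big).
$$
By induction,
$$
L^j=\sum_{l=0}^j\mathrm e^{-ls}\,\Gamma_{jl}, \tag{3}
$$
where each $\Gamma_{jl}$ is a differential operator of order at most $2j$ with constant integer coefficients.

**Lemma 4.** *There is an orthonormal basis $(\psi_k)_{k\in\mathbb N}$ of polynomials in $\mathrm e^s$ with $L\psi_k=\lambda_k\psi_k$. If $\phi\in C^{2d}(-\infty,0]$ vanishes near $-\infty$, then*
$$
\langle\phi,L^j\phi\rangle=\sum_k\lambda_k^j\langle\phi,\psi_k\rangle^2,\qquad0\le j\le d .
$$

*Proof.* We have $L\mathrm e^{ks}=\lambda_k\mathrm e^{ks}-k(k+\kappa-1)\mathrm e^{(k-1)s}$. The $\lambda_k$ are distinct, so there is an eigenfunction of each degree $k$ in $\mathrm e^s$.

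The coefficient $\mathrm e^{(\kappa-1)s}-\mathrm e^{\kappa s}$ vanishes at $0$ and at $-\infty$. Integration by parts therefore leaves no boundary terms, and the eigenfunctions are orthogonal. They are complete by the Weierstrass theorem in the variable $\mathrm e^s$. The same integration by parts gives $\langle L^j\phi,\psi_k\rangle=\lambda_k^j\langle\phi,\psi_k\rangle$. Parseval's identity finishes the proof. ∎

The filter evaluates these quadratic forms on the past of its own signals. Let $\omega_i(y)=y^{2i+1}(y^2-36)$; the root at $6$ is needed only for Theorem 2. For a parameter $\mu\in\{0,1\}$ and a scalar input $u$, consider
$$
\begin{aligned}
\dot y&=-\tfrac12y+u,\\
\dot v_i&=-v_i+\omega_i(y), &&0\le i\le\nu,\\
(\tfrac{\mathrm d}{\mathrm dt}+1)^{2d}q_i&=v_i, &&1\le i\le\nu,\\
\dot z_{ijl}&=-(\kappa-l)z_{ijl}+q_i\,\Gamma_{jl}q_i, &&1\le i\le\nu,\ 0\le l\le j\le d,\\
\dot\zeta&=-\mu\zeta+v_0^2F(z).
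\end{aligned} \tag{4}
$$
Here $F$ is obtained from $H$ by replacing each monomial $\prod_{i=1}^\nu t_i^{j_i}$ by $\prod_{i=1}^\nu M_{ij_i}$, where $M_{ij}=\sum_lz_{ijl}$. Factors with $j_i=0$ are included.

The third line has the states $(\frac{\mathrm d}{\mathrm dt}+1)^aq_i$ for $0\le a<2d$. Each $\Gamma_{jl}q_i$ is a linear combination of these states and $v_i$. Let $\xi$ collect all states other than $\zeta\in\mathbb R^2$.

**Lemma 5.** *Start (4) at $(\xi,\zeta)=(0,0)$.*

*(a) For every input, $\zeta(t)\in Z$ for all $t\ge0$.*

*(b) Every point $(0,\zeta)$ with $\zeta\in Z_+$ is a limit of reachable states.*

*Proof.* (a) Extended by zero to negative times, $q_i$ is $C^{2d}$, because $v_i$ is continuous and $v_i(0)=0$. Put $\phi_i(s)=q_i(t+s)$. Solving for $z_{ijl}$ and using (3) gives $M_{ij}(t)=\langle\phi_i,L^j\phi_i\rangle$. By Lemma 4,
$$
F(z(t))=\sum_{\mathbf k\in\mathbb N^\nu}H_{\mathbf k}\prod_{i=1}^\nu\langle\phi_i,\psi_{k_i}\rangle^2 ,
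$$
and the series converges absolutely. Since $Z$ is a closed convex cone, it contains $F(z(t))$. It therefore contains $\zeta(t)=\int_0^t\mathrm e^{-\mu(t-s)}v_0(s)^2F(z(s))\,\mathrm ds$.

(b) By Lemma 3, it suffices to approach $(0,\tau H_{\mathbf k})$ for $\tau>0$. Suppose first that $v=(v_0,\dots,v_\nu)$ may be any smooth function with $v(0)=0$.

Let $\chi$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. Choose $v_1,\dots,v_\nu$ so that
$$
q_i(t)=\varepsilon\,\chi(t)\,\psi_{k_i}(t-T),\qquad0\le t\le T .
$$
Each derivative of $\chi$ and of $\psi_{k_i}$ is bounded, and $\kappa-l\ge1$. Dominated convergence gives $M_{ij}(T)/\varepsilon^2\to\lambda_{k_i}^j$ as $T\to\infty$. Hence $F(z(T))=\varepsilon^{2\nu}F_T$, where $F_T$ is independent of $\varepsilon$ and tends to $H_{\mathbf k}$.

Fix a large $T$. Then fix $\varepsilon$ so small that $v_1,\dots,v_\nu$ and all $q$- and $z$-states are small at time $T$. Finally, take $v_0$ supported in $(T-\eta,T)$ with $\int v_0^2=\tau\varepsilon^{-2\nu}$. This choice affects only $\zeta$, and $\zeta(T)\to\tau F_T$ as $\eta\to0$.

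It remains to approximate the chosen $v$ using the single input. The convex hull of the curve $\omega=(\omega_0,\dots,\omega_\nu)$ is $\mathbb R^{\nu+1}$. Indeed, each nontrivial linear combination of its components is a nonzero odd polynomial, hence unbounded above. So there is a finite set $Y$ such that the convex hull of $\omega(Y)$ contains the compact range of $\dot v+v$.

Divide $[0,T]$ into $N$ equal intervals. Choose a $Y$-valued step function $y$ such that $\omega(y)$ and $\dot v+v$ have the same integral on each interval. Modify $y$ on a set of measure at most $1/N$, keeping its bound, so that it is smooth and $y(0)=y(T)=0$. Then
$$
\sup_{t\le T}\Big\|\int_0^t\big(\omega(y)-\dot v-v\big)\,\mathrm ds\Big\|=O(1/N).
$$
The input $u=\dot y+y/2$ produces this $y$. By integration by parts, the resulting $v$-states converge uniformly to $v$ as $N\to\infty$. The later states of (4) depend continuously on the $v$-states in the uniform norm. ∎

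## 5. Critical Radii of Linear SDEs

We first linearize the filter. In the order listed in (4), each coordinate after $y$ satisfies
$$
\dot\xi_a=-\alpha_a\xi_a+Q_a(\xi_1,\dots,\xi_{a-1}),\qquad\alpha_a>0,\quad Q_a(0)=0,
$$
with $Q_a$ polynomial. Give $y$ weight one. Recursively give $\xi_a$ an integer weight larger than that of every monomial in $Q_a$. Choose a cutoff that bounds the weights of $y^2$, of all $\xi_a$, and of the monomials in $v_0^2F$. It can be chosen independently of $\theta$.

Let $w(\xi,\zeta)$ list the constant $1$, then the nonconstant monomials in $\xi$ up to the cutoff in order of increasing weight, and then $\zeta$. Along (4),
$$
\dot w=(\bar A+u\bar B)w \tag{5}
$$
with rational lower triangular matrices of fixed size. The diagonal of $\bar B$ is zero. The diagonal of $\bar A$ is $0$ at the constant, negative at the other monomials, and $-\mu$ at $\zeta$. The vector $e_0=w(0,0)$ satisfies $\bar Ae_0=0$. We denote the length of $w$ by $n_0$.

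**Theorem 1 (Balls around the Origin).** *For every upper semicomputable $r\ge0$ there is a stable rational system (1), with $m=1$ and $n\le n_0$, such that $r_*(0)=r$. For $r>0$, the system can be computed from a program for $r$ and rationals $r_0,R$ with $0<r_0<r\le R/2$.*

*Proof.* The idea is to subtract multiples of $y^2$ from the entries of $w$. This removes the constant term from their Itô drift without changing their values at $\xi=0$.

For $r=0$, use Proposition 1(iii). Otherwise put
$$
r_1=\sqrt{r^2-r_0^2},\qquad\theta=r_1\big/\sqrt{R^2-r_1^2}\in(0,1).
$$
Since $\theta$ is a computable increasing function of $r$, we obtain a program for $\theta$. The distance from $(R,0)$ to $Z$ is $R\theta/\sqrt{1+\theta^2}=r_1$. It is attained at $\zeta^*=R(1,\theta)/(1+\theta^2)\in Z_+$.

Take $\mu=1$, and drive (4) by $\mathrm dy=-\frac12y\,\mathrm dt+\mathrm dW$. The generator $\mathcal G$ of this process preserves the span $\mathcal V$ of the entries of $w$. Its matrix $\bar A+\frac12\bar B^2$ has zero as a simple eigenvalue, so $\mathcal V=\mathbb R1\oplus\mathcal G\mathcal V$.

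Let $\ell$ be the linear functional with kernel $\mathcal G\mathcal V$ and $\ell(1)=1$. It is rational and computable by linear algebra. From $\mathcal Gy=-y/2$ and $\mathcal Gy^2=1-y^2$, we get $\ell(y)=0$ and $\ell(y^2)=1$.

Put $p_0=(r_0,\zeta_1-R,\zeta_2)$ and $\gamma=\ell(p_0)\in\mathbb Q^3$. Choose a positive integer $K$ with $K^2\ge R\|\gamma\|$, and define
$$
X(\xi,\zeta)=\Big(p_0-\gamma y^2,\ \ Ky,\ \ \big(p-\ell(p)y^2\big)_p\Big).
$$
Here $p$ runs through the monomials in $\xi$ listed in $w$, except $1$, $y$ and $y^2$. The entries of $X$ lie in $\ker\ell$, and together with $y^2$ they form a basis of $\mathcal V$. They are therefore a basis of $\mathcal G\mathcal V$. It follows that
$$
\mathcal GX=AX,\qquad\partial_yX=BX+b
$$
for rational $A,B,b$. By Itô's formula, $x=X(\xi,\zeta)$ solves $\mathrm dx=Ax\,\mathrm dt+(Bx+b)\,\mathrm dW$.

We regard this as an SDE on the whole space. The matrices $A$ and $B$ represent $\mathcal G$ and $\partial_y$ on $\mathcal V/\mathbb R1$. In the monomial basis they are lower triangular, with negative and zero diagonal respectively. Lemma 2 gives stability.

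The map $X$ sends trajectories of (4) to controlled trajectories of this SDE. Since $\xi$ and $\zeta$ are affine functions of $X$, it sends closed sets to closed sets. Lemmas 1(c) and 5(a) give
$$
S\subseteq\{X(\xi,\zeta):\zeta\in Z\}.
$$
For $\zeta\in Z$ we have $\|p_0\|^2\ge r_0^2+r_1^2=r^2$, and hence
$$
\|X\|^2\ge\max\{r-\|\gamma\|y^2,0\}^2+K^2y^2\ge r^2+(K^2-2r\|\gamma\|)y^2\ge r^2 .
$$
Thus $r_*(0)\ge r$.

Conversely, with $u=0$ every trajectory of (4) tends to zero. Starting at any point of $S$ and using Lemma 1(c), we obtain $X(0,0)\in S$. Lemma 5(b) then gives $X(0,\zeta^*)\in S$. This point has norm $r$. ∎

As in Section 2, the invariant measure just constructed lies on a proper algebraic subset. The next theorem shows that noncomputability does not depend on this singularity.

**Theorem 2 (Smooth Densities).** *For every upper semicomputable $r\ge0$ there are a stable rational system (1), with $m=1$ and $n\le n_0$, and a point $c\in\mathbb Q^n$, such that Hörmander's condition holds and $r_*(c)=r$. Both can be computed from a program for $r$ and a positive rational $R\ge2r$.*

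*Proof.* The idea is to superpose copies of the filter started at all past times, with positive random weights. This preserves the constraint $\zeta\in Z$ and spreads out the law.

Take $\theta=r/\sqrt{R^2-r^2}$ and $\mu=0$. Let $E$ be the smallest subspace that contains $e_0$ and is invariant under $\bar A$ and $\bar B$. It has a computable rational basis. On $E$, consider
$$
\mathrm dx=\big((\bar A-2I)x+2e_0\big)\mathrm dt+(\bar B+I)x\circ\mathrm dW. \tag{6}
$$
On the ambient space, the Itô drift matrix is lower triangular with diagonal at most $-3/2$. The noise matrix is lower triangular with diagonal $1$. By Lemma 2, Assumption 1 holds there, and it passes to the invariant subspace $E$. Translation by the rational zero of the Itô drift puts (6) in the form (1). We postpone this translation to the end.

*Step 1: Hörmander's condition.* Bracket the drift of (6) with the noise field $k$ times. Since $\bar B$ is nilpotent, the linear part vanishes for large $k$, leaving the constant field $\pm2(\bar B+I)^ke_0$.

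The constant fields in the Lie algebra form a subspace. Taking brackets shows that it is invariant under $\bar A-2I$ and $\bar B+I$. It is then invariant under $(\bar B+I)^{-1}$ too. Hence it contains $e_0$, and so equals $E$.

*Step 2: An outer bound on $S$.* Write vectors in the three blocks of $w$ as $(x_0,x',\zeta)$. Under $\dot x=\bar Ax$, the coordinate $x_0$ is constant, $x'$ decays exponentially, and $\dot\zeta$ is linear in $x'$. Hence $\mathrm e^{\bar At}$ converges as $t\to\infty$, and it fixes all vectors with $x'=0$.

With zero control, (6) has the trajectories
$$
x(t)=e_0+\mathrm e^{-2t}\mathrm e^{\bar At}\big(x(0)-e_0\big). \tag{7}
$$
Thus $e_0\in S$, and $S=\mathcal R(e_0)$.

Let $\Phi^u(t,s)$ be the transition matrix of (5). That of (6) under the control $u$ is $\exp\big(\int_s^t(u-2)\big)\Phi^u(t,s)$. By Lemma 5(a), the last block of $\Phi^u(t,s)e_0$ lies in $Z$. Variation of constants now gives $S\subseteq\{\zeta\in Z\}$.

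*Step 3: An inner bound on $S$.* Let $S_\infty$ be the closed cone of all limits of $x^k/\Lambda_k$ with $x^k\in S$ and $\Lambda_k\to\infty$. The forcing term disappears in such limits, so $S_\infty$ is invariant under every $\Phi^u(t,0)$.

For $u\equiv3$, the filter has $y\to6$ exponentially. Since $\omega(6)=0$, all other coordinates of $\xi$ tend to zero exponentially, and $\zeta$ converges. Thus $\Phi^u(t,0)e_0$ tends to a vector $w_\infty$ with first coordinate one. The corresponding trajectory of (6) from $e_0$ satisfies
$$
\mathrm e^{-t}x(t)=\Phi^u(t,0)e_0+2\int_0^t\mathrm e^{-s}\Phi^u(t,s)e_0\,\mathrm ds\longrightarrow3w_\infty .
$$
Hence $w_\infty\in S_\infty$. Applying $\lim_{t\to\infty}\mathrm e^{\bar At}$ gives $(1,0,\zeta^0)\in S_\infty$ for some $\zeta^0$.

Each $\Phi^u$ fixes $(0,0,\zeta^0)$. Lemma 5(b) therefore gives $(1,0,\zeta^0+\tau\zeta)\in S_\infty$ for all $\zeta\in Z_+$ and $\tau>0$. Dividing by $\tau$ and letting $\tau\to\infty$, we obtain $(0,0,\zeta)\in S_\infty$.

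Choose $x^k\in S$ with $x^k/\Lambda_k\to(0,0,\zeta)$. Follow (7) from $x^k$ for time $\frac12\ln\Lambda_k$. Since $\mathrm e^{\bar At}$ is bounded and fixes $(0,0,\zeta)$, the endpoints tend to $(1,0,\zeta)$. Consequently,
$$
\{(1,0,\zeta):\zeta\in Z_+\}\subseteq S\subseteq\{\zeta\in Z\}. \tag{8}
$$

*Step 4: The radius.* By (8), $E$ contains $e_0$ and the $\zeta$-plane. As coordinates on $E$, take $x_0$, $\zeta$, and the coefficients of $(0,x',0)$ in a rational basis of $E\cap\{x_0=0,\ \zeta=0\}$. In these coordinates, (8) shows that the distance from $c=(1,0,(R,0))$ to $S$ is $R\theta/\sqrt{1+\theta^2}=r$. Translate the system and $c$ together. ∎

## 6. Sum-of-Squares Certificates and Their Limits

To show that no other radii occur, we give certificates that can be checked in finite time. The proof follows the usual route from a smooth converse certificate to a polynomial one; compare [5].

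**Theorem 3 (Polynomial Certificates).** *For a stable system, $G=\mathbb B(c,\rho)$ is almost surely reachable if and only if there are $R>0$ with $C\subset\mathbb B(0,R)$ and a polynomial $p$ such that*
$$
p<0\ \text{ on }C,\qquad p>0\ \text{ on }\{\|x\|=R\},\qquad\mathcal Ap<0\ \text{ on }\{\|x\|\le R\}\setminus G. \tag{9}
$$
*Both $R$ and the coefficients of $p$ can be taken rational.*

*Proof.* By Lemma 1(a) and Dynkin's formula, $\mathcal A\psi\ge0$ at every local minimum on $S$ of a $C^2$ function $\psi$. Taking $\psi=V$ shows that $S$ meets $C$. If (9) holds, the minimum of $p$ on $S\cap\{\|x\|\le R\}$ is therefore negative, and it is attained inside $\mathbb B(0,R)$. There $\mathcal Ap\ge0$, so the minimizer lies in $G$. Lemma 1(b) gives reachability.

Conversely, suppose that $G$ meets $S$. Take a smooth $\varphi\ge0$, compactly supported in $G$, with $\pi(\varphi)>0$. Choose $T$ such that $P_T\varphi\ge\pi(\varphi)/2$ on $C$. Solutions are affine in their initial state, so
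$$
\psi=\varepsilon V-\int_0^TP_t\varphi\,\mathrm dt
$$
is $C^2$. The backward equation gives $\mathcal A\psi=\varepsilon\mathcal AV-P_T\varphi+\varphi$. For small $\varepsilon>0$, this is negative outside $G$.

Subtract a constant so that $\psi<0$ on $C$. The integral is bounded, so (9) holds for $\psi$ when $R$ is large. The inequalities are strict and concern compact sets. They persist for a polynomial with rational coefficients that is close to $\psi$ in $C^2$ on the closed ball. ∎

**Remark 1.** Putinar's theorem [20] states that a polynomial positive on $\{g_1\ge0,\dots,g_k\ge0\}$ equals $s_0+\sum_i s_ig_i$ with SOS polynomials $s_i$, provided that one of the sets $\{g_i\ge0\}$ is compact. It applies to each condition in (9). For fixed $R$ and fixed degrees, the resulting constraints form a semidefinite program, so no alternation between unknowns is needed.

**Corollary 1.** *The values of $r_*(0)$ over all stable rational systems are exactly the nonnegative upper semicomputable reals. So are the values of $r_*(c)$, $c\in\mathbb Q^n$, over the stable rational systems satisfying Hörmander's condition.*

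*Proof.* Fix a rational $P$ and enumerate the rational triples $(\rho,R,p)$. The conditions of Theorem 3 are decidable for each triple by Tarski's theorem. This enumerates the rationals $\rho>r_*(c)$. Theorems 1 and 2 give the converse. ∎

**Corollary 2.** *Consider stable rational systems with $m=1$ and $n\le n_0$, and let $c=0$.*

*(i) For one fixed system, no algorithm decides, given a rational $\rho$, whether $\mathbb B(c,\rho)$ is almost surely reachable.*

*(ii) For each rational $\varepsilon\in(0,1)$, no algorithm distinguishes systems with $r_*(c)=\varepsilon$ from systems with $r_*(c)=1$.*

*(iii) It is undecidable whether $U=\|x-c\|^2-\frac14$ satisfies **V2**.*

*(iv) Among systems that reach $G=\mathbb B(c,\frac12)$ almost surely, no computable function of the data bounds the least degree of $p$ in Theorem 3.*

*(v) Among the same systems, no computable function $T$ of the data and a rational initial state $x$ always satisfies $\mathbb P_x(\sigma_G\le T)\ge\frac12$.*

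*All five statements also hold for systems satisfying Hörmander's condition, with a rational center $c$ included in the data.*

*Proof.* We use Theorem 1 or Theorem 2, respectively.

(i) Let $\mathcal H\subset\mathbb N$ be the halting set, and realize $r=1-\sum_{k\in\mathcal H}4^{-k-1}$. This number is upper semicomputable. A decision procedure would compute it by bisection, and so would decide $\mathcal H$.

(ii) Given a Turing machine, enumerate the rationals above $1$. If the machine halts, also enumerate those above $\varepsilon$. This is a program for a number equal to $\varepsilon$ or $1$, according to whether the machine halts. Realize it with $r_0=\varepsilon/2$ and $R=2$.

For the remaining parts, use this family with $\varepsilon=\frac14$. A rational $P$ can be found by enumeration. Part (iii) follows from Proposition 1(ii).

(iv) For a given degree, the existence of $R$ and $p$ is a first-order sentence over the reals. A computable degree bound would thus decide halting.

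(v) Each construction provides a rational point $x\in S$, namely $X(0,0)$ or the translate of $e_0$. Let $\varphi$ equal one on $[0,\frac12]$, equal zero on $[1,\infty)$, and be linear in between. If $T$ existed, then
$$
\mathbb E_x\,\varphi\Big(\min_{t\le T}\|x(t)-c\|\Big)
$$
would be at least $\frac12$ when the machine halts, and zero otherwise. But this expectation can be computed to any accuracy. Indeed, for globally Lipschitz coefficients the Euler–Maruyama scheme has an explicit strong error bound, uniform on $[0,T]$ [21]. It reduces the expectation to a finite-dimensional Gaussian integral of a bounded computable function. ∎

**Remark 2.** In the family from (ii), reachability of $\mathbb B(c,\frac12)$ with $\varepsilon=\frac14$ fails exactly when the machine does not halt. Hence failure of almost sure reachability has no sound and complete system of finite, algorithmically checkable certificates, even for stable linear SDEs.

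## 7. Conclusion

For stable linear SDEs, additive noise makes every neighborhood of the origin almost surely reachable. With one multiplicative noise, the radius at which reachability begins can be any nonnegative upper semicomputable real. Quadratic drift and variant functions still exist for every reachable ball, but the variant condition is undecidable. Polynomial certificates are checkable and complete, but have no computable degree bound.

The dimension $n_0$ comes from a universal Diophantine equation and is very large. We have not determined the least dimension in which undecidability occurs, nor whether Hörmander's condition and the center $c=0$ can be imposed together.
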